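# A Short Proof of Asymptotic Consistency for Semi-Supervised Learning on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weihs, Bertozzi and Thorpe proved a dichotomy for semi-supervised learning on random geometric hypergraphs with $n$ vertices and length-scale $\varepsilon_n$. If $n\varepsilon_n^p\to0$, the minimizers converge to the solution of a density-weighted $p$-Dirichlet problem that retains the labels. If $n\varepsilon_n^p\to\infty$, they collapse to constants. We give a short proof of this theorem from Bernstein's inequality and textbook facts about Sobolev spaces. It uses no optimal matching estimate, no $\Gamma$-convergence theorem for nonlocal energies and no earlier result on graphs. The same argument gives uniform convergence up to the boundary and a rate of collapse, in every dimension, whenever $n\varepsilon_n^d/\log n\to\infty$.

## 1. Introduction

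This paper gives a direct proof of the large-data limit for variational semi-supervised learning on hypergraphs. One is given $n$ random points, of which a fixed number carry labels. Groups of mutually close points form weighted hyperedges, and the labels are extended by minimizing a $p$-Dirichlet energy over these hyperedges.

The basic question is whether the labels still influence the minimizer as $n\to\infty$. Weihs, Bertozzi and Thorpe answered it in their main theorem [20, Theorem 3.13, "Asymptotic consistency analysis of hypergraph learning"]. Their proof passes from the discrete energy to a nonlocal one, and from there to a local one, by $\Gamma$-convergence. It imports the optimal matching theorem of [7] and two compactness results for graphs from [19].

We replace this chain by two observations.

The first is that the discrete energy equals an integral of a weight times the $p$-th power of a difference quotient. The variables are the position $x$ and the rescaled shape $z$ of a hyperedge. For almost every fixed shape, the weight converges locally uniformly and the difference quotient converges weakly. The upper bound for the energy then follows from dominated convergence, and the lower bound from Fatou's lemma. The size of the hyperedge plays no role, and neither the kernel nor the density has to be approximated.

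The second is that compactness follows from one application of Jensen's inequality. It bounds the distance between a discrete function and its local weighted average. The threshold $n\varepsilon_n^p$, a Sobolev bound on the whole domain and a discrete Poincaré inequality are all read off from this bound.

Section 2 discusses earlier work and lists the classical facts we use. Section 3 describes the model and states the theorem, Section 4 contains the complete proof, and Section 5 concludes.

## 2. Background

### 2.1. Related works

**Discrete-to-continuum analysis for graph learning.** Laplace learning was introduced in [22], and its degeneracy when labels are scarce was studied in [6, 15]. García Trillos and Slepčev [8] developed the $\mathrm{TL}^p$ framework for continuum limits on point clouds. Slepčev and Thorpe [19] found the threshold $n\varepsilon_n^p$ and proved the graph case of the theorem. Their compactness argument combines an oscillation estimate, transport maps, mollification and Morrey's inequality, and it gives uniform convergence in the interior. Mercer and van Gennip [12] recently obtained Poincaré, Sobolev and compactness results for graphs on the whole domain. They do so by constructing extension operators for nonlocal and discrete energies.

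**Asymptotic consistency for hypergraph regularization.** The energies considered here aggregate pairwise differences over hyperedges, following [21]. The model and its consistency theorem are due to [20]. That proof adapts the nonlocal theory of [2, 8, 16] to product kernels. It treats Lipschitz densities and step kernels first, and then removes these restrictions by approximation. Continuum limits for other hypergraph models appear in [17, 18].

**Technical background.** Each device used below has a precedent.

- Comparing the empirical measure with a histogram at an intermediate scale comes from Müller and Penrose [13] and from Caroccia, Chambolle and Slepčev [5, Lemma 3.1]. Both [5] and [20] point out that this improves the admissible length-scales for $d=2$. We need only a plain cubic grid that ignores the boundary.
- Fixing the increment and then applying Fatou's lemma is familiar from Gobbino's work [9]. Passing to weak limits of difference quotients is also standard; compare [10] for nonlocal Dirichlet energies.
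- The local average is the Nadaraya–Watson estimator [14]. Calder, García Trillos and Lewicka [4] use it to extend functions on graphs, and Burago, Ivanov and Kurylev [3] bound the gradient of a related interpolant for $p=2$.
- The spike competitor in the ill-posed case is from [19]. So is the plan of combining a small-scale oscillation bound with Morrey's embedding.

The contribution of this paper is the short route through these ideas. No result from the works just discussed is used in the proof.

### 2.2. The $\mathrm{TL}^p$ space

The space $\mathrm{TL}^p(\Omega)$ of [8] consists of pairs $(\nu,v)$, where $\nu$ is a probability measure on the bounded set $\Omega$ and $v\in \mathrm L^p(\nu)$. Its metric is given by

$$
d_{\mathrm{TL}^p}\big((\nu,v),(\nu',v')\big)^p=\inf_\pi\int_{\Omega\times\Omega}|x-x'|^p+|v(x)-v'(x')|^p\,d\pi(x,x'),
$$

where $\pi$ ranges over the couplings of $\nu$ and $\nu'$.

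### 2.3. Classical tools

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary, and let $1<p<\infty$. Beyond basic measure theory and functional analysis, we use only the following facts. See [11] for (F1)–(F4) and [1] for (F5).

- **(F1)** The boundary $\partial\Omega$ is Lebesgue-null. There is $c>0$ with $|\Omega\cap B(x,s)|\ge cs^d$ for all $x\in\Omega$ and $0<s\le1$.
- **(F2)** Restrictions of functions in $\mathrm C_c^\infty(\mathbb R^d)$ are dense in $\mathrm W^{1,p}(\Omega)$.
- **(F3)** (Poincaré) If $w\in \mathrm W^{1,p}(\Omega)$ has mean $a$, then $\|w-a\|_{\mathrm L^p(\Omega)}\le C\|\nabla w\|_{\mathrm L^p(\Omega)}$.
- **(F4)** (Morrey) If $p>d$, then $\mathrm W^{1,p}(\Omega)$ embeds continuously in $\mathrm C(\overline\Omega)$. Every bounded sequence in $\mathrm W^{1,p}(\Omega)$ then has a subsequence converging uniformly to an element of $\mathrm W^{1,p}(\Omega)$.
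- **(F5)** (Bernstein) If $X$ is binomial with mean at most $m$, then $\mathbb P(|X-\mathbb EX|\ge s)\le2\exp(-s^2/(2m+s))$ for all $s>0$.

## 3. Main results

### 3.1. Hypergraph setting

Fix integers $d,q,N\ge1$, an exponent $p>1$ and coefficients $\lambda_1,\dots,\lambda_q>0$. The vertex set is $\Omega_n=\{x_1,\dots,x_n\}\subset\Omega$, with empirical measure $\mu_n=\frac1n\sum_i\delta_{x_i}$. Given a kernel $\eta$, put

$$
K(\xi_0,\dots,\xi_k)=\prod_{0\le l<j\le k}\eta(|\xi_j-\xi_l|),\qquad \xi_0,\dots,\xi_k\in\mathbb R^d.
$$

At length-scale $\varepsilon=\varepsilon_n$, the hyperedge $(x_{i_0},\dots,x_{i_k})$ has weight $K(x_{i_0}/\varepsilon,\dots,x_{i_k}/\varepsilon)$.

### 3.2. Variational problems for hypergraph learning

For $v:\Omega_n\to\mathbb R$, define

$$
\mathcal E_n^{(k)}(v)=\frac1{n^{k+1}\varepsilon^{p+kd}}\sum_{i_0,\dots,i_k=1}^nK\Big(\frac{x_{i_0}}\varepsilon,\dots,\frac{x_{i_k}}\varepsilon\Big)\,|v(x_{i_1})-v(x_{i_0})|^p .
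$$

Let $\rho$ be the sampling density and write $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$. For $v\in\mathrm W^{1,p}(\Omega)$, define

$$
\mathcal E_\infty^{(k)}(v)=\int_{(\mathbb R^d)^k}\int_\Omega K(0,z)\,\rho(x)^{k+1}\,|z_1\cdot\nabla v(x)|^p\,dx\,dz
=\sigma_\eta^{(k,p)}\int_\Omega|\nabla v|^p\rho^{k+1}\,dx .
$$

Here $\sigma_\eta^{(k,p)}=\int K(0,z)|z_1\cdot e|^p\,dz$, which by rotation invariance does not depend on the unit vector $e$. The total energies are

$$
\mathcal E_n=\sum_{k=1}^q\lambda_k\mathcal E_n^{(k)},\qquad \mathcal E_\infty=\sum_{k=1}^q\lambda_k\mathcal E_\infty^{(k)} .
$$

We say that $v$ *fits the labels* if $v(x_i)=y_i$ for all $i\le N$. In the notation of [20], the objectives $(\mathcal{SF})^{(q,p)}_{n,\varepsilon_n}$ and $(\mathcal{SF})^{(q,p)}_\infty$ are $\mathcal E_n$ and $\mathcal E_\infty$ restricted to functions that fit the labels. The objective $(\mathcal{SG})^{(q,p)}_\infty$ is $\mathcal E_\infty$ without constraints.

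### 3.3. Assumptions

- **S.** The set $\Omega\subset\mathbb R^d$ is bounded, connected and open, with Lipschitz boundary.
- **M.** The probability measure $\mu$ on $\Omega$ has a continuous density $\rho$ with $0<\inf\rho\le\sup\rho<\infty$.
- **D.** The points $x_1,x_2,\dots$ are independent with law $\mu$. The first $N$ carry labels $y_1,\dots,y_N\in\mathbb R$.
- **W.** The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing and compactly supported. At $0$ it is positive and continuous.
- **L.** The length-scales satisfy $0<\varepsilon_n\to0$ and $n\varepsilon_n^d/\log n\to\infty$.

Assumptions S, M, D and W are those of [20], and so is L when $d\ge3$. For $d=2$ and $d=1$, that paper requires $n\varepsilon_n^2/(\log n)^{3/2}\to\infty$ and $n\varepsilon_n^2/\log\log n\to\infty$ respectively. Each of these implies L.

### 3.4. Theorem statement

**Theorem 3.1 (Asymptotic consistency of hypergraph learning).** *Assume S, M, D, W and L. For $n\ge N$, let $u_n$ minimize $\mathcal E_n$ among the functions that fit the labels. Then the following hold almost surely.*

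1. *(Well-posed case) Suppose that $n\varepsilon_n^p\to0$. Then $p>d$, and $\mathcal E_\infty$ has a unique minimizer $u$ among the functions in $\mathrm W^{1,p}(\Omega)\subset\mathrm C(\overline\Omega)$ that fit the labels. Moreover,*
$$
\max_{i\le n}|u_n(x_i)-u(x_i)|\to0\qquad\text{and}\qquad(\mu_n,u_n)\to(\mu,u)\ \text{ in }\mathrm{TL}^p(\Omega).
$$

2. *(Ill-posed case) Suppose that $n\varepsilon_n^p\to\infty$. Then there are numbers $a_n\in[\min_i y_i,\max_i y_i]$ such that, for large $n$,*
$$
\|u_n-a_n\|_{\mathrm L^p(\mu_n)}^p\le\frac C{n\varepsilon_n^p}.
$$
*Every subsequence of $(\mu_n,u_n)$ has a further subsequence converging in $\mathrm{TL}^p(\Omega)$ to some $(\mu,u)$ with $u$ constant. In particular, $u$ minimizes $\mathcal E_\infty$ over $\mathrm W^{1,p}(\Omega)$.*

This contains [20, Theorem 3.13]. There, the uniform convergence is asserted on compact subsets of $\Omega$, and the collapse is stated without a rate.

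## 4. Proofs

We write $\varepsilon=\varepsilon_n$ and $M=n\varepsilon^d$. By W, we can fix $r,R>0$ with $\eta(2r)>0$ and $\eta(R)=0$. The letters $c,C$ denote positive constants whose values may vary. They do not depend on $n$, on the point $x$ or on the function being estimated.

### 4.1. The histogram of the sample

Define $h=h_n$ by $h^d=(\varepsilon^d\log n/n)^{1/2}$. By L,

$$
\frac{h^d}{\varepsilon^d}=\frac{\log n}{nh^d}=\Big(\frac{\log n}{n\varepsilon^d}\Big)^{1/2}\to0. \tag{4.1}
$$

Tile $\mathbb R^d$ by half-open cubes $Q$ of side $h$. Set $\rho_n=\mu_n(Q)/h^d$ on $Q$, and let $S_n=\{\rho_n>0\}$.

If a cube contains $m\ge1$ sample points, cut it into $m$ slabs of equal volume and send one slab to each of these points. This defines a map $T_n:S_n\to\Omega_n$. Every slab has mass $1/n$ under $\rho_n\,dx$, so for all $f:\Omega_n\to\mathbb R$,

$$
\frac1n\sum_{i=1}^nf(x_i)=\int_{S_n}f(T_n(x))\,\rho_n(x)\,dx,\qquad\text{and}\qquad|T_n(x)-x|\le\sqrt d\,h=o(\varepsilon). \tag{4.2}
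$$

**Lemma 4.1 (Sampling).** *Almost surely, the following hold.*

1. *The functions $\rho_n$ are uniformly bounded, and $\rho_n\to\rho$ locally uniformly in $\Omega$.*
2. *For each $s>0$ there are $c,C>0$ such that, for large $n$ and all $x\in\Omega$,*
$$cM\le\#\big(\Omega_n\cap B(x,s\varepsilon)\big)\le CM.$$
3. *If $v\in\mathrm C(\overline\Omega)$ and $\|v_n-v\|_{\mathrm L^p(\mu_n)}\to0$, then $(\mu_n,v_n)\to(\mu,v)$ in $\mathrm{TL}^p(\Omega)$.*

*Proof.* Let $\delta_n=\max_Qh^{-d}|\mu_n(Q)-\mu(Q)|$. For large $n$, at most $Ch^{-d}\le n$ cubes meet $\Omega$. Hence (F5) gives, for each $t>0$,

$$
\mathbb P(\delta_n\ge t)\le2n\exp\Big(-\frac{t^2\,nh^d}{2\sup\rho+t}\Big).
$$

This is summable by (4.1), so $\delta_n\to0$ almost surely by the Borel–Cantelli lemma. We work on this event.

(1) The quotient $\mu(Q)/h^d$ is at most $\sup\rho$, and it is the mean of $\rho$ over $Q$ when $Q\subset\Omega$. The claim follows from $\delta_n\to0$ and the continuity of $\rho$.

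(2) Let $U$ be the union of the cubes that meet $B(x,s\varepsilon/2)$. For large $n$ we have $U\subset B(x,s\varepsilon)$. By (F1), (4.2) and part 1,

$$
c\varepsilon^d-C\delta_n\varepsilon^d\le\mu(U)-\delta_n|U|\le\mu_n(B(x,s\varepsilon))\le\int_{B(x,2s\varepsilon)}\rho_n\le C\varepsilon^d .
$$

Multiply by $n$ and use $\delta_n\to0$.

(3) Let $\theta_n=\min(\rho_n,\rho)$ on $\Omega$. By dominated convergence, $\int_\Omega\theta_n\to1$. The image of $\theta_n\,dx$ under $x\mapsto(T_n(x),x)$ has marginals bounded above by $\mu_n$ and $\mu$. Complete it to a coupling $\pi_n$ by coupling the remaining masses arbitrarily.

Then $|x-x'|\le\sqrt d\,h$ outside a set of $\pi_n$-measure $o(1)$. Since $\Omega$ is bounded and $v$ is bounded and uniformly continuous,

$$
\int|x-x'|^p+|v(x)-v(x')|^p\,d\pi_n\to0 .
$$

Also $\int|v_n(x)-v(x)|^p\,d\pi_n=\|v_n-v\|^p_{\mathrm L^p(\mu_n)}\to0$, and the triangle inequality concludes. ∎

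From now on we fix a sample of distinct points for which Lemma 4.1 holds. The rest of the proof is deterministic, and all convergence statements apply equally along subsequences.

### 4.2. Convergence of the energies

**Proposition 4.2 (Upper and lower bounds).**

1. *If $v\in\mathrm C_c^\infty(\mathbb R^d)$, then $\mathcal E_n(v)\to\mathcal E_\infty(v)$.*
2. *If $v\in\mathrm W^{1,p}(\Omega)\cap\mathrm C(\overline\Omega)$ and $\max_{\Omega_n}|v_n-v|\to0$, then $\liminf_n\mathcal E_n(v_n)\ge\mathcal E_\infty(v)$.*

*Proof.* It suffices to treat each $\mathcal E_n^{(k)}$ separately. Apply (4.2) to each of the $k+1$ indices, and write the integration variables as $x+\varepsilon z_j$, with $z_0=0$. This gives the exact identity

$$
\mathcal E_n^{(k)}(v)=\int_{(\mathbb R^d)^k}\int_{\mathbb R^d}A_n(x,z)\,|D_nv(x,z)|^p\,dx\,dz, \tag{4.3}
$$

where

$$
A_n(x,z)=\prod_{0\le l<j\le k}\eta\Big(\frac{|T_n(x+\varepsilon z_j)-T_n(x+\varepsilon z_l)|}\varepsilon\Big)\prod_{j=0}^k\rho_n(x+\varepsilon z_j),
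$$

$$
D_nv(x,z)=\frac{v(T_n(x+\varepsilon z_1))-v(T_n(x))}\varepsilon .
$$

Both are defined to be zero unless all the points $x+\varepsilon z_j$ lie in $S_n$. By Lemma 4.1(1), every compact subset of $\Omega$ lies in $S_n$ for large $n$.

By (4.2), the argument of $\eta$ in the factor $(l,j)$ differs from $|z_j-z_l|$ by at most $2\sqrt d\,h/\varepsilon\to0$. Being monotone, $\eta$ has at most countably many discontinuities. So for almost every $z$, it is continuous at all the numbers $|z_j-z_l|$. For such $z$, Lemma 4.1(1) gives

$$
A_n(\cdot,z)\to A(\cdot,z):=K(0,z)\,\rho^{k+1}\qquad\text{locally uniformly in }\Omega. \tag{4.4}
$$

(1) The weights $A_n$ are uniformly bounded. For large $n$, wherever $A_n\neq0$ we have

$$
\operatorname{dist}(x,\Omega)\le\sqrt d\,h,\qquad\max_j|z_j|\le R+1,\qquad|D_nv|\le R\|\nabla v\|_\infty .
$$

For $x\in\Omega$, differentiability and (4.2) give $D_nv(x,z)\to z_1\cdot\nabla v(x)$. For $x\notin\overline\Omega$, the integrand in (4.3) is eventually zero. Since $\partial\Omega$ is null, the claim follows from (4.4) and dominated convergence.

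(2) Fix $z$ satisfying (4.4) with $K(0,z)>0$, and put $g_n=D_nv_n(\cdot,z)$. We claim that for every open $\Omega'\subset\subset\Omega$,

$$
\liminf_{n\to\infty}\int_{\mathbb R^d}A_n(x,z)|g_n|^p\,dx\ge\int_{\Omega'}A(x,z)\,|z_1\cdot\nabla v|^p\,dx. \tag{4.5}
$$

We may assume that the lower limit is finite, and pass to a subsequence that attains it. On $\Omega'$, the weight $A$ lies between two positive constants and $A_n/A\to1$ uniformly. Hence $g_n$ is bounded in $\mathrm L^p(\Omega')$.

By hypothesis and (4.2), $v_n\circ T_n\to v$ locally uniformly in $\Omega$. For $\psi\in\mathrm C_c^\infty(\Omega')$, a change of variables therefore gives

$$
\int g_n\psi\,dx=\int v_n(T_n(x))\,\frac{\psi(x-\varepsilon z_1)-\psi(x)}\varepsilon\,dx\ \longrightarrow\ -\int v\,z_1\cdot\nabla\psi\,dx=\int\psi\,z_1\cdot\nabla v\,dx .
$$

Thus $g_n\rightharpoonup z_1\cdot\nabla v$ weakly in $\mathrm L^p(\Omega')$. The norm of $\mathrm L^p(\Omega',A\,dx)$ is weakly lower semicontinuous and $A_n/A\to1$ uniformly on $\Omega'$, so (4.5) follows.

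Now let $\Omega'\uparrow\Omega$. The resulting inequality is trivial when $K(0,z)=0$, so it holds for almost every $z$. Integrating in $z$ and applying Fatou's lemma to (4.3) concludes the proof. ∎

### 4.3. Compactness

Let $\varphi_i(x)=(r-|x-x_i|/\varepsilon)_+$, let $\Phi=\sum_{i=1}^n\varphi_i$, and let $B_i=\Omega\cap B(x_i,r\varepsilon)$. We apply Lemma 4.1(2) with $s=r/2$ and $s=r$, together with (F1). For large $n$, this gives

$$
\Phi\ge cM\ \text{ on }\Omega,\qquad\sum_{i=1}^n\mathbf 1_{B_i}\le CM,\qquad c\varepsilon^d\le|B_i|\le C\varepsilon^d. \tag{4.6}
$$

For $v:\Omega_n\to\mathbb R$, define the local average

$$
\Lambda_nv=\frac1\Phi\sum_{i=1}^nv(x_i)\,\varphi_i .
$$

It is a Lipschitz function on $\Omega$, and its values are convex combinations of the values of $v$. Let $\bar v$ denote the mean of $\Lambda_nv$ over $\Omega$.

**Lemma 4.3 (Local averages).** *For large $n$ and all $v:\Omega_n\to\mathbb R$,*

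$$
\max_{\Omega_n}|\Lambda_nv-v|^p\le C\,n\varepsilon^p\,\mathcal E_n(v), \tag{4.7}
$$

$$
\|\nabla\Lambda_nv\|^p_{\mathrm L^p(\Omega)}\le C\,\mathcal E_n(v), \tag{4.8}
$$

$$
\|v-\bar v\|^p_{\mathrm L^p(\mu_n)}\le C\,\mathcal E_n(v). \tag{4.9}
$$

*Proof.* Write $w=\Lambda_nv$ and $\omega_i=\sup_{B_i}|w-v(x_i)|$. If $x\in B_i$ and $\varphi_j(x)>0$, then $|x_i-x_j|<2r\varepsilon$. Since $\eta(2r)>0$, it follows from (4.6) that

$$
\frac{\varphi_j(x)}{\Phi(x)}\le\frac CM\,\eta\Big(\frac{|x_i-x_j|}\varepsilon\Big)\qquad\text{for all }x\in B_i\text{ and all }j.
$$

Apply Jensen's inequality with the weights $\varphi_j(x)/\Phi(x)$, take the supremum over $x\in B_i$, and sum over $i$. This yields

$$
\sum_i\omega_i^p\le\frac CM\sum_{i,j}\eta\Big(\frac{|x_i-x_j|}\varepsilon\Big)|v(x_j)-v(x_i)|^p=C\,n\varepsilon^p\,\mathcal E_n^{(1)}(v)\le C\,n\varepsilon^p\,\mathcal E_n(v). \tag{4.10}
$$

Since $x_i\in B_i$, this contains (4.7).

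Next, differentiating $\Phi w=\sum_iv(x_i)\varphi_i$ gives $\Phi\nabla w=\sum_i(v(x_i)-w)\nabla\varphi_i$. We also have $|\nabla\varphi_i|\le\varepsilon^{-1}\mathbf 1_{B_i}$. Both relations hold almost everywhere in $\Omega$. By (4.6) and Hölder's inequality,

$$
|\nabla w|^p\le\Big(\frac C{\varepsilon M}\sum_i\omega_i\mathbf 1_{B_i}\Big)^p\le\frac C{\varepsilon^pM}\sum_i\omega_i^p\,\mathbf 1_{B_i}.
$$

The integral of the right-hand side is at most $C(n\varepsilon^p)^{-1}\sum_i\omega_i^p$, so (4.10) gives (4.8).

Finally, $|v(x_i)-\bar v|\le\omega_i+|w(x)-\bar v|$ for $x\in B_i$. Take $p$-th powers, average over $x\in B_i$, and then average over $i$. By (4.6),

$$
\|v-\bar v\|^p_{\mathrm L^p(\mu_n)}\le\frac Cn\sum_i\omega_i^p+C\int_\Omega|w-\bar v|^p\,dx .
$$

Now (4.9) follows from (4.10), (F3) and (4.8). ∎

### 4.4. Proof of Theorem 3.1

Throughout, $n$ is large.

**Range of the minimizers.** Let $\tau$ be the nearest-point projection of $\mathbb R$ onto $J=[\min_iy_i,\max_iy_i]$. The function $\tau\circ u_n$ fits the labels, and replacing $u_n$ by it increases no term of $\mathcal E_n$. By minimality, no term decreases either.

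As $\tau$ is non-decreasing, the two functions therefore have the same increment in every term of positive weight. That is, $\mathcal E_n(u_n-\tau\circ u_n)=0$. By (4.9), the difference $u_n-\tau\circ u_n$ is constant, and it vanishes at $x_1$. Hence $u_n$ takes values in $J$, and so does $\Lambda_nu_n$.

**Well-posed case.** Since $\varepsilon^{p-d}=n\varepsilon^p/(n\varepsilon^d)\to0$, we have $p>d$. Let $\mathcal A$ be the set of functions in $\mathrm W^{1,p}(\Omega)$ that fit the labels, and let $E_*=\inf_{\mathcal A}\mathcal E_\infty$. Choose $\chi_1,\dots,\chi_N\in\mathrm C_c^\infty(\mathbb R^d)$ with $\chi_i(x_j)=\delta_{ij}$ for $i,j\le N$. Then $\sum_iy_i\chi_i\in\mathcal A$, so $E_*<\infty$.

Given $v\in\mathcal A$, use (F2) to choose $f_m\in\mathrm C_c^\infty(\mathbb R^d)$ converging to $v$ in $\mathrm W^{1,p}(\Omega)$. By (F4), $f_m(x_i)\to y_i$ for $i\le N$. The smooth functions

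$$
f_m+\sum_{i\le N}\big(y_i-f_m(x_i)\big)\chi_i
$$

thus fit the labels and still converge to $v$ in $\mathrm W^{1,p}(\Omega)$. Each is a competitor for $u_n$. Proposition 4.2(1) and the continuity of $\mathcal E_\infty$ on $\mathrm W^{1,p}(\Omega)$ give

$$
\limsup_{n\to\infty}\mathcal E_n(u_n)\le E_*. \tag{4.11}
$$

By (4.8) and the range bound, $\Lambda_nu_n$ is bounded in $\mathrm W^{1,p}(\Omega)$. By (F4), every subsequence has a further subsequence along which $\Lambda_nu_n$ converges uniformly to some $u\in\mathrm W^{1,p}(\Omega)$. Since $n\varepsilon^p\to0$, estimate (4.7) shows that $\max_{\Omega_n}|u_n-u|\to0$ along it. In particular, $u\in\mathcal A$. Proposition 4.2(2) and (4.11) give $\mathcal E_\infty(u)\le E_*$, so $u$ is a minimizer.

The constants $\sigma_\eta^{(k,p)}$ are positive by W, and $|\cdot|^p$ is strictly convex. So any two minimizers in the convex set $\mathcal A$ have the same gradient. They agree at $x_1$ and $\Omega$ is connected, so they coincide.

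The limit $u$ is therefore independent of the subsequence, and $\max_{\Omega_n}|u_n-u|\to0$ along the whole sequence. Lemma 4.1(3) gives convergence in $\mathrm{TL}^p(\Omega)$.

**Ill-posed case.** Let $v_n(x_i)=y_i$ for $i\le N$, and $v_n(x_i)=0$ otherwise. In a nonzero term of $\mathcal E_n^{(k)}(v_n)$, one of $x_{i_0},x_{i_1}$ is labeled, and the other $k$ vertices lie within distance $R\varepsilon$ of it. By Lemma 4.1(2), there are at most $2N(CM)^k$ such terms, and each is bounded by a constant. Thus (4.9) and minimality give

$$
\|u_n-\bar u_n\|^p_{\mathrm L^p(\mu_n)}\le C\,\mathcal E_n(u_n)\le C\,\mathcal E_n(v_n)\le C\sum_{k=1}^q\frac{M^k}{n^{k+1}\varepsilon^{p+kd}}\le\frac C{n\varepsilon^p}.
$$

This is the asserted estimate, with $a_n=\bar u_n\in J$.

Every subsequence has a further subsequence along which $a_n$ converges to some $a\in J$. Since $n\varepsilon^p\to\infty$, we have $\|u_n-a\|_{\mathrm L^p(\mu_n)}\to0$ along it. Lemma 4.1(3) then gives $(\mu_n,u_n)\to(\mu,a)$ in $\mathrm{TL}^p(\Omega)$. The constant $a$ has zero energy, so it minimizes $\mathcal E_\infty$. ∎

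## 5. Conclusion

The consistency theorem for hypergraph learning rests on the identity (4.3) and the inequality (4.10). The identity determines the limiting energy for every hyperedge size at once. The inequality supplies compactness and shows where the threshold $n\varepsilon_n^p$ comes from. Randomness enters only through the number of sample points in each cube of a grid.

Convergence of minimizers needs the lower bound only along uniformly convergent sequences, so full $\Gamma$-convergence in $\mathrm{TL}^p$ can be bypassed. The pointwise consistency theorem and the higher-order model of [20] are separate results and are not treated here.

## References

[1] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[2] J. Bourgain, H. Brezis and P. Mironescu, *Another look at Sobolev spaces*, in Optimal Control and Partial Differential Equations, IOS Press, 2001.

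[3] D. Burago, S. Ivanov and Y. Kurylev, *A graph discretization of the Laplace–Beltrami operator*, J. Spectr. Theory 4 (2014).

[4] J. Calder, N. García Trillos and M. Lewicka, *Lipschitz regularity of graph Laplacians on random data clouds*, SIAM J. Math. Anal. 54 (2022); arXiv:2007.06679.

[5] M. Caroccia, A. Chambolle and D. Slepčev, *Mumford–Shah functionals on graphs and their asymptotics*, Nonlinearity 33 (2020); arXiv:1906.09521.

[6] A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright and M. I. Jordan, *Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning*, COLT, 2016.

[7] N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in $\infty$-transportation distance*, Canad. J. Math. 67 (2015).

[8] N. García Trillos and D. Slepčev, *Continuum limit of total variation on point clouds*, Arch. Ration. Mech. Anal. 220 (2016); arXiv:1403.6355.

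[9] M. Gobbino, *Finite difference approximation of the Mumford–Shah functional*, Comm. Pure Appl. Math. 51 (1998).

[10] T. Laux and J. Lelmi, *Large data limit of the MBO scheme for data clustering: $\Gamma$-convergence of the thresholding energies*, arXiv:2112.06737, 2021.

[11] G. Leoni, *A First Course in Sobolev Spaces*, 2nd ed., American Mathematical Society, 2017.

[12] S. Mercer and Y. van Gennip, *Uniform Sobolev inequalities on geometric graphs*, arXiv:2607.16948, 2026.

[13] T. Müller and M. D. Penrose, *Optimal Cheeger cuts and bisections of random geometric graphs*, Ann. Appl. Probab. 30 (2020).

[14] E. A. Nadaraya, *On estimating regression*, Theory Probab. Appl. 9 (1964); G. S. Watson, *Smooth regression analysis*, Sankhyā Ser. A 26 (1964).

[15] B. Nadler, N. Srebro and X. Zhou, *Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data*, NIPS, 2009.

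[16] A. C. Ponce, *A new approach to Sobolev spaces and connections to $\Gamma$-convergence*, Calc. Var. Partial Differential Equations 19 (2004).

[17] K. Shi, *Continuum limit of hypergraph $p$-Laplacian equations on point clouds*, arXiv:2601.16063, 2026.

[18] K. Shi and M. Burger, *Hypergraph $p$-Laplacian regularization on point clouds for data interpolation*, arXiv:2405.01109, 2024.

[19] D. Slepčev and M. Thorpe, *Analysis of $p$-Laplacian regularization in semisupervised learning*, SIAM J. Math. Anal. 51 (2019); arXiv:1707.06213.

[20] A. Weihs, A. L. Bertozzi and M. Thorpe, *Analysis of semi-supervised learning on hypergraphs*, arXiv:2510.25354, 2025.

[21] D. Zhou, J. Huang and B. Schölkopf, *Learning with hypergraphs: clustering, classification, and embedding*, NIPS, 2006.

[22] X. Zhu, Z. Ghahramani and J. Lafferty, *Semi-supervised learning using Gaussian fields and harmonic functions*, ICML, 2003.
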